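# Distance Encoding as Node Identifiers: How Large Must the Target Set Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance Encoding (DE) labels every node of a graph with the multiset of its distances to a target set $S$, and a graph neural network (GNN) then refines these labels. Its theory was developed for target sets of fixed size. Here we ask how large $S$ must be before a network of fixed depth gives all nodes different representations.

We answer this for random $r$-regular graphs, up to a constant factor, for every fixed degree $r\ge3$ and every fixed depth. With no message passing the answer is
$$\Theta\Big(e^{\sqrt{8\ln(r-1)\ln n}}\big/\sqrt{\ln n}\Big),$$
which determines the order of the multiset dimension of random regular graphs. Each further layer lowers the constant in the exponent by an explicit amount. Random target sets achieve the bound, and no choice of targets improves on them by more than a constant factor.

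## 1 Introduction

A message-passing GNN gives the same representation to all nodes of a regular graph without attributes. Li, Wang, Wang and Leskovec [1] introduced DE to break this tie. Given a target set $S$, each node receives its distances to $S$, aggregated without regard to the order of the targets. For $|S|$ fixed, they proved that about $\frac12\log_{r-1}n$ layers distinguish target sets in almost all $r$-regular graphs. Their bounds do not improve as $|S|$ grows.

The networks used in practice have only a few layers. We therefore fix the depth, let $S$ grow, and ask when the representations become *node identifiers*. Identifiers are the ingredient that allows message passing to reconstruct the graph around a node [2].

Two related encodings frame the question. If the targets are ordered, $\log^2 n$ of them identify all nodes of a random regular graph [3]. If the targets are only marked, no set suffices at fixed depth, because only boundedly many representations exist. DE keeps the distances and forgets the order.

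We show that DE needs $\exp(\Theta(\sqrt{\log n}))$ targets, and we find the exact order at each depth. The main difficulty is the lower bound, which must cover target sets chosen after seeing the graph. We prove that clustering the targets cannot substantially enlarge the set of typical representations. We also prove that no small target set can avoid the birthday paradox among these representations.

## 2 Preliminaries

Throughout, $r\ge3$ and $L\ge0$ are fixed, and $G=(V,E)$ is a uniformly random $r$-regular graph on $n$ nodes, with $rn$ even. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$.

We put $b=r-1$, write $\log$ for the logarithm to base $b$, and set $\ell=\log n$. The shortest-path distance is $d$, and $B_j(W)$ is the set of nodes within distance $j$ of $W$.

**Definition 2.1.** For $S\subseteq V$, the *states* of a node $u$ are
$$h_u^{(0)}=\{\!\{d(u,s):s\in S\}\!\},\qquad h_u^{(l+1)}=\big(h_u^{(l)},\{\!\{h_v^{(l)}:v\sim u\}\!\}\big).$$
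We call $h_u^{(0)}$ the *label* of $u$.

These states carry exactly the information in a proper, that is injective, DE-GNN with shortest-path distances [1]. The representations of any other DE-GNN with these features are functions of them.

**Definition 2.2.** The set $S$ is *$L$-identifying* if the states $h_u^{(L)}$, $u\in V$, are pairwise distinct. Let $p_L(G)$ be the least size of such a set.

The number $p_0(G)$ is known as the *multiset dimension* of $G$ [4].

## 3 Distance Encodings as Node Identifiers

In the infinite $r$-regular tree, let $M$ be the number of nodes within distance $L$ of the root. Let $M'$ be the number at distance exactly $L$. Define
$$\kappa=M+M',\qquad p^*=\frac{\exp\big(4\sqrt{\ln b\cdot\ln n/\kappa}\,\big)}{(\ln n)^{M/\kappa}}.$$

### 3.1 The Power of Random Target Sets

**Theorem 3.1.** There is $C=C(r,L)$ such that whp $G$ has the following property. If $n\theta(1-\theta)\ge Cp^*$, and $S$ contains each node independently with probability $\theta$, then $S$ is $L$-identifying with probability $1-o(1)$.

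To explain the formula, let $|S|=p=b^q$ and put
$$t_j=b^j/n,\qquad N_j(y)=|S\cap B_j(y)|.$$
The label of $y$ is equivalent to the sequence $(N_j(y))_j$. There are three sources of information, which we measure in base $b$.

- **Single routes.** For $j\le\ell$, the count $N_j(y)$ fluctuates by $\sqrt{pt_j}$. These levels give about $q^2/4$ for each of the $M'$ outermost nodes seen by the network.
- **Double routes.** The *residual*
$$R_j(y)=\sum_{y'\sim y}N_j(y')-N_{j+1}(y)-bN_{j-1}(y)\tag{1}$$
would vanish in a tree. In $G$ it detects targets reached along two routes, and it fluctuates by $\sqrt{pt_j^2}$. This gives about $q^2/8$ for each of the $M-M'$ inner nodes.
- **Distant targets.** There are about $\log q$ informative levels above $\ell$. Each gives about $q/2$ for each of the $M$ nodes.

The total is
$$\Phi(q)=\frac{\kappa q^2}{8}+\frac M2\,q\log q .$$
Separating all pairs of nodes should require $\Phi(q)\approx2\ell$. For fixed $x$ and $q=\log p^*+x$, substitution gives
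$$\Phi(q)=2\ell+\big(\kappa x/4+O(1)\big)q,\tag{2}$$
where the $O(1)$ is bounded independently of $x$ for large $n$.

### 3.2 The Limitation of Arbitrary Target Sets

One might hope to do better by choosing $S$ carefully. For example, clustered targets make the counts $N_j$ fluctuate more. The next theorem limits the gain to a constant factor.

**Theorem 3.2.** There is $c=c(r,L)>0$ such that whp no set of at most $cp^*$ nodes is $L$-identifying.

**Corollary 3.3.** Whp $p_L(G)=\Theta(p^*)$. In particular, the multiset dimension of $G$ is whp
$$\Theta\Big(e^{\sqrt{8\ln(r-1)\ln n}}\big/\sqrt{\ln n}\Big).$$

For cubic graphs, where $\ell=\log_2n$, the first cases are as follows.

| Layers $L$ | 0 | 1 | 2 |
|---|---|---|---|
| Order of $p_L(G)$ | $2^{\sqrt{8\ell}}\,\ell^{-1/2}$ | $2^{\sqrt{16\ell/7}}\,\ell^{-4/7}$ | $2^{\sqrt{\ell}}\,\ell^{-5/8}$ |

**Remark 3.1.** Counting typical states and applying the pigeonhole principle gives only $\Phi(q)\ge\ell-O(q)$. This loses a factor $\sqrt2$ in the exponent. Lemma C.3 recovers that factor simultaneously for all $S$.

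## 4 Related Work

For a single target, marking simulates DE after a number of layers equal to the diameter [5]. For large degree, Isaev et al. [6] showed that any non-constant colouring of a random regular graph becomes discrete within twice the diameter plus three rounds. These results allow the depth to grow with the diameter, whereas ours concern fixed depth.

The multiset dimension was introduced by Simanjuntak, Siagian and Vetrík [4]; see [7] for a survey. The closest work is by Eide and Prałat [8], on binomial random graphs of degree about $n^x$. They prove polynomial upper bounds for $x\le1/8$ and polynomial lower bounds for $x\le1/2$, with different exponents.

For fixed degree, Bollobás [9] proved that distance sequences separate all nodes whp, which says that $S=V$ is $0$-identifying. Counting multisets gives $p_0(G)=\Omega(\log n)$. We know of no better earlier bounds for fixed degree, and of no earlier study of $p_L$ for $L\ge1$.

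Several of our tools are borrowed. Multiplying anti-concentration estimates over distance levels is Bollobás's method [9], also used in [1]. Random landmarks and counts of typical signatures are standard in work on metric dimension. Lemma A.1 is a uniform form of the familiar law of distances in the configuration model [10]. Chebyshev polynomials are a standard way to handle non-backtracking walks [11].

## 5 Conclusion and Discussion

On random regular graphs, forgetting the order of the targets raises the cost of identifying all nodes from polylogarithmic to $\exp(\Theta(\sqrt{\log n}))$. Depth recovers part of this cost: for large $L$, one more layer divides $\log p_L$ by about $\sqrt{r-1}$. Optimizing the target set saves at most a constant factor.

The results are asymptotic and assume untruncated distances. We do not determine the constant factor in Corollary 3.3, and we do not treat growing $r$ or $L$.

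# Appendix

## A Distances in Random Regular Graphs

We use the configuration model: each node has $r$ numbered half-edges, and all half-edges are paired uniformly. The result is simple with probability bounded away from zero, so whp statements transfer to $G$ [12]. The following facts hold whp.

- **(F1)** Every ball of radius at most $\ell/5$ contains at most one cycle [13, Lemma 2.1].
- **(F2)** The diameter is at most $\Delta=\lfloor\ell+2\log\ell\rfloor$ [14].
- **(F3)** Every nontrivial adjacency eigenvalue has modulus at most $2\sqrt b+n^{-c}$, for some $c=c(r)>0$ [15].
- **(F4)** For fixed $C$, at most $\ell$ nodes have a cycle in their ball of radius $C$. Indeed, the expected number is $O(1)$.

We also use the switching inequality [12, Theorem 2.19]. Suppose that a function of a uniform pairing of $N$ points changes by at most $a$ when two pairs exchange partners. Then it deviates from its mean by at least $y$ with probability at most $2\exp(-y^2/(Na^2))$.

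Let $A_i$ be the matrix counting non-backtracking walks of length $i$. In a graph with at most one cycle, at most two such walks have given ends and given length. Hence (F1) gives $(A_i)_{uv}\le2$ for $i\le\ell/5$.

In the regular tree, two balls of radius $k$ with centres at distance $i$ share $O(b^{k-i/2})$ nodes. Lifting to the universal cover therefore gives, for $k\le\ell/10$,
$$|B_k(u)\cap B_k(v)|=O\Big(\sum_{i\le2k}b^{k-i/2}(A_i)_{uv}\Big)=O\big(b^{k-d(u,v)/2}\big).\tag{3}$$

Put
$$H=\lfloor\ell/12\rfloor,\qquad \omega(W)=b^{-H}|B_H(W)|,\qquad J=[0.9\ell,\Delta]\cap\mathbb Z.$$
By (F1), some branch at each node $u$ is a full tree to depth $H$, so $\omega(\{u\})\ge1/b$.

Let $d_e(z,W)$ be the least length of a non-backtracking walk that leaves $z$ by its $e$-th half-edge and ends in $W$. We write $\mathbb P_z$ for probability over a uniform node $z$, with the graph fixed.

**Lemma A.1.** Fix $w$ and let $\delta=1/(14r)$. Whp, for all sets $W,W_1,\dots,W_r$ of size at most $w$ and all $j,j_1,\dots,j_r\in J$:

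(a) $\mathbb P_z\big(d(z,W)>j\big)=e^{-\omega(W)t_j}+O(n^{-1/14})$;

(b) $\mathbb P_z\big(d_e(z,W_e)>j_e\text{ for all }e\big)=\prod_e e^{-\omega(W_e)t_{j_e}/r}+O(n^{-\delta})$.

*Proof.* (a) Run a breadth-first search (BFS) from $W$ to depth $H'=\lfloor3\ell/4\rfloor$. Call a revealed pair a *clash* if it leads to an already discovered node, and let $c_i$ count the clashes in the search to depth $i$. This count is dominated by a binomial variable with mean $O(b^{2i}/n)$. So, with probability $1-O(n^{-w-1})$, we have $c_i=O(b^{2i}/n+\ell)$ for all $i\le H'$.

At depth $i$, the number of unpaired half-edges on $B_i(W)$ is
$$F_i=(b-1)|B_i(W)|+2|W|-2c_i.$$
Hence $|B_{i+1}(W)|=b|B_i(W)|+O(1+c_{i+1})$. Dividing by $b^{i+1}$ and summing over $H\le i<H'$ gives
$$F_{H'}=(b-1)b^{H'}\big(\omega(W)+O(n^{-1/13})\big).$$

Condition on this search, and put $a=j-H'$, so that $b^a\le n^{1/4+o(1)}$. A node $z\notin B_{H'}(W)$ has $d(z,W)>j$ exactly when its BFS to depth $a$ avoids these $F_{H'}$ half-edges. That BFS has a clash before hitting them with probability $O(b^{2a}/n)$.

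Without a clash, it must make $r(b^a-1)/(b-1)$ pairings. Each hits with probability $(1+O(n^{-1/4}))F_{H'}/(rn)$. Since $t_j\le\ell^2$, the conditional mean of the left side of (a) is $e^{-\omega(W)t_j}+O(n^{-1/14})$.

A switching of unrevealed pairs changes the status of $O(b^a)$ nodes $z$. So the left side is within $n^{-1/5}$ of its conditional mean, except with probability $\exp(-n^{1/10-o(1)})$. A union bound proves (a).

(b) Condition on the BFS from $\bigcup_eW_e$ to depth $H'$, and let $z$ be undiscovered. Then $d_e(z,W_e)\le j_e$ exactly when some non-backtracking walk of length at most $j_e-H'$, starting along $e$, reaches $B_{H'}(W_e)$. Let $\beta_e$ be the conditional probability that no such walk exists.

Put $a=\Delta-H'$, and explore the $r$ branches at $z$ to depth $a$ in $r$ independent completions of the pairing. By symmetry among undiscovered nodes, an exploration visits a given node other than $z$ with probability $O(b^a/n)$. It returns to $z$ with probability $O(b^a/n)$.

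Thus, except with probability $O(b^{2a}/n)$, the explorations share only $z$ and do not return to it. Each such joint outcome has the same probability in a single completion, up to a factor $1+O(b^{2a}/n)$. So the left side of (b) has conditional mean $\prod_e\beta_e+O(n^{-1/4})$, and it concentrates as before.

Under the same conditioning, apply this with $(W_e,j_e)$ in all $r$ positions and compare with (a). This gives $\beta_e^r=e^{-\omega(W_e)t_{j_e}}+O(n^{-1/14})$, and (b) follows. ∎

Let $\Pi_j$ contain each node independently with probability $1-\exp(-t_jb^{-H})$. Part (a) and inclusion–exclusion give the following rule.

**(F5)** A Boolean combination of boundedly many events $\{d(z,W)\le j\}$, with each $W$ of bounded size, has the same probability as the corresponding combination of events $\{\Pi_j\cap B_H(W)\ne\emptyset\}$, up to $O(n^{-\delta})$.

From now on $p=b^q$, where $q=\log p^*+x$ for a constant $x$. Thus $q=\Theta(\sqrt\ell)$, $\ell=p^{o(1)}$ and $p=n^{o(1)}$. Implied constants depend on $r$ and $L$, but not on $x$.

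## B Proof for the Power of Random Target Sets — Theorem 3.1

Fix a graph satisfying (F1)–(F5), and suppose that $n\theta(1-\theta)\ge p$. We show that the random set is $L$-identifying with probability $1-o(1)$ if $x$ is large enough.

**Outline:** Equality of two states imposes linear equations on the indicator vector of $S$. We put them in triangular form, find many pivot nodes for each equation, and sum over pairs of nodes.

**Step 1: Triangular systems.** Consider ordered equations $\sum_za_{iz}\mathbf 1[z\in S]=0$. Let $D_i$ be a set of nodes $z$ with $a_{iz}=1$ and $a_{i'z}=0$ for all $i'<i$. These sets are disjoint.

Reveal $S$ outside their union, and then on $D_1,D_2,\dots$ in turn. Equation $i$ prescribes the value of the binomial variable $|S\cap D_i|$. So all the equations hold with probability at most
$$\prod_iO\big((p|D_i|/n)^{-1/2}\big).\tag{4}$$

**Step 2: The equations.** Choose a large constant $C_1$ and then a much larger constant $C_2$. Let $u\ne v$, and suppose that $B_{C_2}(u)$ is a tree, rooted at $u$. Call the pair *near* if $d(u,v)\le C_1$ and *far* otherwise.

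Suppose that $h_u^{(L)}=h_v^{(L)}$. Match neighbours with equal states, proceeding outwards from $u$. This gives a label-preserving map $\varphi:B_L(u)\to B_L(v)$ with $\varphi u=v$. It maps the neighbours of each $y\in B_{L-1}(u)$ bijectively onto those of $\varphi y$. There are $O(1)$ possible maps, so we fix one.

The *height* of $y\in B_L(u)$ is $k=L-d(u,y)$. We attach to $y$ a set $Y(y)$ and equations indexed by $j$.

- If $k=0$, put $Y(y)=\{y\}$. Equation $(y,j)$ is $N_j(y)-N_j(\varphi y)=0$.
- If $k\ge1$, let $Y(y)$ consist of two height-zero descendants of $y$ through different children. Equation $(y,j)$ is $R_{j+k-1}(y)-R_{j+k-1}(\varphi y)=0$.

For a far pair we use every $y\in B_L(u)$. For a near pair we discard the branch at $u$ that contains $v$. We then use only the remaining nodes of heights $0$ and $1$, and choose $Y(y)$ among the remaining nodes. In both cases $Y(y)$ avoids $B_L(v)$, and every used node of positive height lies outside $B_{L-1}(v)$.

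We use the indices $j$ with $p^{-1/|Y(y)|}\le t_j\le q$. Order the equations by increasing $j$. For equal $j$, put those of positive height first.

Fix an equation $(y,j)$. Write $Y=Y(y)$, $W_0=B_L(u)\cup B_L(v)$ and $f(y')=\min\{d(y',Y),L+1\}$. Let
$$D=\{z:\ d(z,y')\ge j+f(y')\ \text{for all }y'\in W_0,\quad d(z,y')\le j\ \text{for all }y'\in Y\}.$$
For $z\in D$, the functions $d(z,\cdot)$ and $j+d(\cdot,Y)$ agree on $W_0$ after truncation at $j+L+1$. Equations with index at most $j$ see only this truncation.

We check that $D$ is a valid pivot set. If $|Y|=2$, its nodes are at even distance and have midpoint $y$. Every node of the local tree outside $Y$, other than this midpoint, has one neighbour closer to $Y$ and $b$ neighbours farther away. So $z$ contributes zero to its residuals (1) at the levels in question. For a far pair, $z$ contributes nothing on $B_L(v)$ at these levels.

The midpoint has two closer neighbours. There $z$ contributes $0$ to $R_i(y)$ for $i<j+k-1$, and $1$ for $i=j+k-1$. This residual does not occur as a term $R_i(\varphi y')$, because $y\notin B_{L-1}(v)$.

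Finally, $z$ contributes nothing to $N_i$ on $W_0$ for $i<j$, and it contributes to $N_j$ only on $Y$. Hence $z$ has coefficient $1$ in equation $(y,j)$ and coefficient $0$ in every earlier equation.

**Step 3: The number of pivots.** Put $W=\bigcup_{y'\in W_0}B_{f(y')}(y')$. Then $z\in D$ exactly when $d(z,W)>j-1$ and $d(z,B_1(y_0))\le j-1$ for each $y_0\in Y$. We claim that there are disjoint sets
$$Z_{y_0}\subseteq B_{H+1}(y_0)\setminus B_H(W),\qquad |Z_{y_0}|\ge b^H\qquad(y_0\in Y).$$

The ball $B_{2H}(u)$ is a BFS tree with at most one extra edge, whose ends have depth at least $C_2$. Take the descendants $z$ of $y_0$ that lie $H+1$ levels below it. If $L=0$ and the pair is near, omit the discarded branch. There are at least $b^{H+1}-O(b^{H-C_2})$ of these nodes.

Let $y'\in B_L(u)$, or let $y'\in B_L(v)$ for a near pair. The tree path from $y'$ to $z$ has length at least $H+1+f(y')$. A path of length at most $H+f(y')$ must therefore use the extra edge, which is possible for only $O(b^{H+C_1-C_2})$ nodes $z$.

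For a far pair we also remove the nodes of $B_{H+2L+1}(v)$. By (3), this removes $O(b^{H-C_1/2})$ nodes. The choice of $C_1$ and $C_2$ proves the claim.

Now (F5) gives
$$|D|/n\ge e^{-O(t_j)}\big(1-e^{-t_j/b}\big)^{|Y|}-O(n^{-\delta}).$$
The main term is $n^{-o(1)}$ for our indices, so the error is negligible. Thus $|D|/n=\Omega(t_j^{|Y|})$ for $t_j\le1$, and $|D|/n\ge e^{-O(t_j)}$ for $1\le t_j\le q$.

There are $O(q)$ indices, and $\sum_jt_j=O(q)$. So the equations attached to $y$ contribute to (4) a factor of at most
$$b^{-q^2/(4|Y(y)|)-(q/2)\log q+O(q)}.\tag{5}$$

**Step 4: The union bound.** By (5), a far pair has equal states with probability at most $b^{-\Phi(q)+O(q)}$. By (2), this is $o(n^{-2})$ when $x$ is large enough.

For a near pair and $L\ge1$, we used $b^L$ nodes of height $0$ and $b^{L-1}$ nodes of height $1$. Since
$$\kappa\le b^L\Big(1+\frac1b+\frac{b+1}{b-1}\Big),$$
we have $2b^L+b^{L-1}\ge5\kappa/9$. So the probability is at most $n^{-10/9+o(1)}$. For $L=0$ it is at most $n^{-2+o(1)}$. There are $O(n)$ near pairs.

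By (F4), at most $\ell^2$ pairs remain, namely those in which neither node has a tree as its $C_2$-ball. For such a pair we claim that $|B_H(u)\setminus B_H(v)|\ge b^{H-1}$, possibly after exchanging $u$ and $v$.

This is clear if the two balls are disjoint. Otherwise both lie in a ball of radius $2H$ with one cycle. Let $u$ be at least as far from that cycle as $v$, and take a branch at $u$ leading away from the cycle. Its $b^{H-1}$ nodes at depth $H$ lie outside $B_H(v)$.

By (F5), $|B_j(u)\setminus B_j(v)|=\Omega(n)$ for $j=\lfloor\ell\rfloor$. So $N_j(u)=N_j(v)$ has probability $O(p^{-1/2})=o(\ell^{-2})$. Summing over the three kinds of pairs proves the theorem. ∎

## C Proof for the Limitation of Arbitrary Target Sets — Theorem 3.2

We show that, if $-x$ is large enough, whp no set $S$ with $1\le|S|\le p$ is $L$-identifying.

**Outline:** Step 1 bounds variances uniformly in $S$. Step 2 deduces that most nodes take one of at most $b^{\Phi(q)+O(q)}$ states. Step 3 proves a birthday bound strong enough for the union bound over all $S$ in Step 4.

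**Step 1: Variances.** Define
$$X_j(y)=N_{j+3}(y)-N_{j+2}(y)-b\big(N_{j+1}(y)-N_j(y)\big).$$
This combination cancels the extra variance caused by clustering. Variances below are over a uniform node $y$, and all levels lie in $J$.

**Lemma C.1.** Whp the following holds for every $S$ with $|S|\le p$. The variances of $X_j$ and $R_j$ are $O(\ell^2p)$. If $t_j\le\ell^{-2}$, then
$$\operatorname{Var}X_j=O(1+pt_j),\qquad \operatorname{Var}R_j=O(1+pt_j^2).$$

*Proof.* Let $T_i$ and $U_i$ be the Chebyshev polynomials evaluated at $A_1/(2\sqrt b)$, with $U_{-1}=0$. The recurrence for non-backtracking walks gives
$$A_i=b^{i/2}(U_i-U_{i-2}/b)\quad(i\ge1),\qquad A_i-bA_{i-2}=2b^{i/2}(T_i-T_{i-2}/b)\quad(i\ge4).$$
By (F3), on vectors of sum zero and for $i\le\ell$, we have $\|U_i\|=O(i+1)$ and $\|T_i\|=O(1)$. For $i\le\ell/5$, the constant component of $\mathbf 1_S$ is negligible, because $p=n^{o(1)}$. Therefore
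$$\mathbf 1_S^\top A_i\mathbf 1_S=O\big((i+1)b^{i/2}p\big),\qquad \|(A_{H+3}-bA_{H+1})\mathbf 1_S\|^2=O(b^Hp).\tag{6}$$

For $s,s'\in S$, put $\rho(s,s')=b^{-H}|B_{H+3}(s)\cap B_{H+3}(s')|$. From (3), (6) and $(A_i)_{ss'}\le2$, we obtain
$$\sum_{s,s'}\rho=O(\ell^2p),\qquad \Big(\sum_{s,s'}\rho^2\Big)^{1/2}=O\Big(\sum_i b^{-i/2}\sqrt{(i+1)b^{i/2}p}\Big)=O(\sqrt p).\tag{7}$$

*The general bound.* Write $t=t_j$, and let $0\le a,a'\le3$. By (F5), the indicators of $d(y,s)\le j+a$ and $d(y,s')\le j+a'$ have covariance
$$e^{-\alpha-\alpha'}(e^\gamma-1)+O(n^{-\delta}).\tag{8}$$
Here $\alpha$, $\alpha'$ and $\gamma$ are $tb^{-H}$ times the sizes of $B_{H+a}(s)$, $B_{H+a'}(s')$ and their intersection.

The main term is at most $\gamma e^{-\alpha}\le t\rho e^{-t/b}=O(\rho)$. The errors sum to $O(p^2n^{-\delta})=o(1)$. So $\operatorname{Var}N_j=O(\ell^2p)$, and the same bound follows for $X_j$ and $R_j$.

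*The bound for $X_j$.* Now let $t\le\ell^{-2}$. The main term of (8) is $\gamma+O(t^2\rho)$. With $g_i=\sum_{s\in S}\mathbf 1_{B_i}^{\,s}$, where $\mathbf 1_{B_i}^{\,s}$ is the indicator vector of $B_i(s)$, this gives
$$\operatorname{Var}X_j=tb^{-H}\big\|g_{H+3}-g_{H+2}-b(g_{H+1}-g_H)\big\|^2+O(t^2\ell^2p)+o(1).$$
By (6), it suffices to show that $\|\sum_s\varepsilon_s\|^2=O(b^Hp)$ for each $i\in[H,H+3]$, where
$$\varepsilon_s=\sum_{k\le i}A_k\mathbf 1_{\{s\}}-\mathbf 1_{B_i}^{\,s}.$$

If $B_i(s)$ is a tree, then $\varepsilon_s=0$. Otherwise let $\eta(s)$ be the largest distance from $s$ to a node of the unique cycle in $B_i(s)$. The vector $\varepsilon_s$ counts the walks that use the edge outside the BFS tree. Up to the first crossing of that edge, there are at most two such walks, each of length at least $\eta(s)$. Each column of $A_k$ has norm $O(b^{k/2})$, so
$$\|\varepsilon_s\|=O\big(b^{(H-\eta(s))/2}\big).$$

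Group the targets by their cycle. By (F1), vectors from different groups have disjoint supports. In one group, at most $3b^k$ targets have $\eta(s)\le k$. So a group of size $m$ satisfies
$$\sum_s b^{-\eta(s)/2}\le\sum_{\nu=1}^m\sqrt{3/\nu}=O(\sqrt m).$$
Its vectors therefore sum to a vector of squared norm $O(b^Hm)$. Summing over the groups gives the required bound.

*The bound for $R_j$.* For $s\ne y$, write $d_e=d_e(y,\{s\})$. Then $d(y,s)=\min_ed_e$. The distance to $s$ from the $e$-th neighbour of $y$ is
$$\min\Big\{d_e-1,\ \min_{e'\ne e}d_{e'}+1\Big\}.$$

Expand the contribution of $s$ to (1) by inclusion–exclusion. The terms involving a single branch cancel. What remains is a bounded linear combination of products
$$\prod_{e\in I}\mathbf 1[d_e\le j_e],\qquad |I|\ge2,\quad j_e\in\{j-1,j+1\}.$$
The exceptional case $y=s$ changes the variance by $o(1)$.

Fix one product. By Lemma A.1(b), its values for $s$ and $s'$ have covariance
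$$\prod_{e\in I}(\mu_e\mu_e'+\chi_e)-\prod_{e\in I}\mu_e\mu_e'+O(n^{-\delta}),$$
where $\mu_e,\mu_e'=O(t)$ and, as in (8), $\chi_e=O(t\rho)$. Since $|I|\ge2$, the main term is $O(t^2\rho^2+t^3\rho)$. By (7), the sum over $s,s'$ is $O(pt^2)+o(1)$. ∎

**Step 2: Counting typical states.**

**Lemma C.2.** There is a deterministic list of $n^{O(1)}$ sets of states, each of size at most $b^{\Phi(q)+O(q)}$, with the following property. Whp, for every $S$ with $1\le|S|\le p$, one set on the list contains $h_u^{(L)}$ for at least $0.9n$ nodes $u$.

*Proof.* Put $j_-=\lfloor\ell-q-\log\ell\rfloor$ and $j_+=\lceil\ell+\log q\rceil+2$. By the volume bound on balls and Lemma A.1(a), all but $o(n)$ nodes $y$ satisfy
$$N_{j_-+2}(y)=0,\qquad N_{j_+}(y)=|S|.\tag{9}$$

For $j_-\le j\le j_+$, let $\sigma_j^2=1+pt_j$ if $t_j\le\ell^{-2}$, and let $\sigma_j^2=\ell^2p$ otherwise. Let $m_j$ be the mean of $X_j$, rounded to an integer. By Lemma C.1 and Markov's inequality, for a large constant $\Lambda$, all but $n/(40M)$ nodes satisfy
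$$\sum_j(X_j(y)-m_j)^2/\sigma_j^2\le\Lambda q.\tag{10}$$
The number of integer sequences satisfying (10) is at most
$$e^{\Lambda q}\prod_j\sum_{k\in\mathbb Z}e^{-k^2/\sigma_j^2}\le e^{\Lambda q}\prod_j3\sigma_j=b^{q^2/4+(q/2)\log q+O(q)}=:K_X.$$
Here the extra powers of $\ell$ occur on only $O(\log\ell)$ levels. They add $O(\log^2\ell)=o(q)$ to the exponent.

The same argument for $R_j$, with $1+pt_j^2$ in place of $1+pt_j$, gives at most
$$K_R=b^{q^2/8+(q/2)\log q+O(q)}$$
sequences. For at least $0.9n$ nodes $u$, the ball $B_L(u)$ is a tree, and all its nodes satisfy (9) and both sequence conditions.

In this tree, designate one child of each of the $M-M'$ inner nodes. Given (9), the label of each of the $M'$ undesignated nodes is determined by its $X$-sequence. By (1), the label of the designated child of $y$ is determined by the $R$-sequence of $y$, together with the labels of $y$ and its other neighbours.

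Working outwards from the root, we obtain at most
$$K_X^{M'}K_R^{M-M'}=b^{\Phi(q)+O(q)}$$
states. This set of states depends only on $|S|$ and the rounded means, for which there are $p^{O(q)}=n^{O(1)}$ choices. ∎

**Step 3: A birthday bound.**

**Lemma C.3.** Fix $S$ with $1\le|S|\le p$, and fix a set $\mathcal K$ of at most $K=n^2p^{-55}$ states. In the configuration model, let $\mathcal B$ be the event that:

- the diameter is at most $\Delta$;
- at least $0.9n$ nodes have their state $h^{(L)}$ in $\mathcal K$;
- $S$ is $L$-identifying.

Then $\mathbb P(\mathcal B)\le e^{-p^2}$ for large $n$.

*Proof.* We sample nodes one at a time and show that every state seen earlier remains likely to appear again.

*The initial search.* Run a BFS from $S$ to depth $\lambda=\lfloor\ell-12q\rfloor$. The discovered set $U$ has size $O(np^{-11})$. Except with probability $\exp(-n^{1-o(1)})$, there are $O(np^{-22})$ clashes. Condition on such an outcome.

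Put $k=\lceil7q\rceil$, and consider the subtrees of the BFS forest rooted at depth $\lambda-k$. Call one *intact* if it contains no end of a clash. An intact subtree is a full $b$-ary tree, attached by a single edge, with $b^k\ge p^7$ leaves.

Call a node at depth $\lambda$ *defective* if it is not in an intact subtree. There are $O(np^{-15})$ defective nodes.

*The trials.* Put $a=\Delta-\lambda+L$, so that a ball of radius $a$ has at most $Q=p^{12+o(1)}$ nodes. Perform $2m$ trials, where $m=\lfloor np^{-26}\rfloor$. Each trial picks an independent uniform node $u$ and runs a BFS from it to depth $a$, revealing pairs as needed. Call a node *used* if it is an end of a pair revealed in an earlier trial.

A trial aborts as soon as one of the following occurs:

- its starting node lies in $U$;
- it meets a used or defective node;
- it has met more than $p^2$ nodes of $U$.

If it does not abort, its *record* $\tau$ consists of $u$ and the newly revealed pairs. Its *value* is the state of $u$ computed from the initial search and $\tau$ alone. It *succeeds* if this value lies in $\mathcal K$. Successful trials have distinct starting nodes.

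If the diameter is at most $\Delta$, the value is the true state. Indeed, take a shortest path from a target to a node of $B_L(u)$. Its first $\lambda$ edges belong to the initial search, and its remaining edges are traversed by the search from $u$.

Call an intact subtree *overloaded* once more than $p^2$ trials have met it. Let $\mathcal D$ be the event that at least $m/2$ of the first $m$ trials succeed, no subtree is ever overloaded, and all successful trials have different values.

*Reduction to $\mathcal D$.* Fix a complete pairing in $\mathcal B$, so that only the starting nodes are random. Given the earlier trials, a trial aborts with probability
$$O\Big(p^{-11}+\frac{mQ^2}{n}+Qp^{-15}+\frac{Qp^{-11}}{p^2}\Big)=o(1).$$
It therefore succeeds with probability at least $0.8$.

Each sampled ball meets a given intact subtree with probability $O(p^7Q/n)$, independently of the others. Since $mp^7Q/n=p^{-7+o(1)}$, some subtree becomes overloaded with probability at most $np^{-6p^2}=o(1)$. Hence, conditionally on the initial search,
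$$\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal D).\tag{11}$$

*Comparing trials.* Now regard the unrevealed pairing as random again. For a successful record $\tau$, let $\pi(\tau)$ be its probability in the first trial. For a state $\xi\in\mathcal K$, let $\pi(\xi)$ be the sum over records with value $\xi$.

In a later trial, call $\tau$ *available* if its ball contains no used node. Suppose that $N$ half-edges are unpaired at that time, and that $\tau$ has $|\tau|$ pairs. The conditional probability of $\tau$ is
$$\frac{\mathbf 1[\tau\text{ available}]}{n}\prod_{i=1}^{|\tau|}\frac1{N-2i+1}.$$
Only $O(mQ)$ half-edges have been paired since the first trial began, $|\tau|=O(Q)$, and $mQ^2=o(n)$. So an available record has conditional probability between $\pi(\tau)$ and $2\pi(\tau)$.

Let $\Gamma$ be the group generated by the permutations of $V\setminus U$ and the rooted automorphisms of the intact subtrees, acting also on half-edges. It preserves the initial search and fixes $S$. It therefore preserves both the value and the weight $\pi$ of each successful record.

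Suppose that no subtree is overloaded so far. Then each intact subtree has $O(p^4)$ used leaves, and there are $O(mQ)$ used nodes outside $U$. The ball of a successful record has at most $p^2$ nodes in $U$, none defective, and at most $Q$ other nodes. So for uniform $\gamma\in\Gamma$,
$$\mathbb P(\gamma\tau\text{ is not available})=O\Big(p^2\cdot\frac{p^4}{p^7}+Q\cdot\frac{mQ}{n}\Big)=o(1).$$
Averaging over $\Gamma$ gives, for every $\xi\in\mathcal K$,
$$\tfrac12\pi(\xi)\le\mathbb P(\text{the trial succeeds with value }\xi\mid\text{the past})\le2\pi(\xi).\tag{12}$$
The upper bound holds whether or not a subtree is overloaded.

*Forcing a repeat.* Call $\xi$ *light* if $\pi(\xi)<1/(20K)$. By (12), each trial succeeds with a light value with conditional probability at most $1/10$. So, except with probability $e^{-\Omega(m)}$, fewer than $m/4$ of the first $m$ trials do so.

Outside this exception, $\mathcal D$ requires the first $m$ trials to produce at least $m/4$ distinct values that are not light. While no subtree is overloaded, each later trial repeats one of them with conditional probability at least $m/(160K)$. Therefore
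$$\mathbb P(\mathcal D)\le e^{-\Omega(m)}+e^{-m^2/(160K)}=e^{-\Omega(p^3)}.$$
Together with (11) and the bound on the number of clashes, this proves the lemma. ∎

**Step 4: The union bound.** By (2), we can choose $-x$ so large that each set in Lemma C.2 has size at most $n^2p^{-55}$.

There are at most $(n+1)^p$ target sets and $n^{O(1)}$ sets on the list. Since $p\ln n=o(p^2)$, Lemma C.3 shows that whp none of the corresponding events $\mathcal B$ occurs.

By (F2) and Lemma C.2, whp any $L$-identifying set of size at most $p$ would make one of these events occur. So whp no such set exists, which proves Theorem 3.2 with $c=b^x$. ∎

Finally, Theorem 3.1 with $\theta=2Cp^*/n$ whp provides an $L$-identifying set of size $O(p^*)$. Together with Theorem 3.2, this proves Corollary 3.3. ∎
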